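# On the Oblivious-Transfer Cost of Rescaling Shared Values: From Imperfect Secrecy to a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Two parties holding additive shares of small integers can divide the secrets, or move them to a larger modulus, without cryptography, provided the modulus is already large and slightly imperfect secrecy is acceptable. Ryger, Kardes, and Wright advocated this trade and left its theory aside. We determine its limits for semi-honest parties and statistical security.

Suppose $N$ secrets of magnitude at most $t$ are to be moved from modulus $m\ge4t$ to modulus $qm$, where $q\ge2$, with total error $\delta$. Put $m^*=t\sqrt{2\pi N}/\delta$. As $N\to\infty$ and $\delta\to0$, this is a sharp threshold: no oblivious transfer is needed above $(1+\varepsilon)m^*$, and $\Omega_\varepsilon(N)$ are needed below $(1-\varepsilon)m^*$. For fixed $q$ and $m/m^*$, the optimal number of bit transfers per secret converges to the value of a one-dimensional variational problem. For all $N$ and $q$ and all small $\delta$, it is within an additive constant of $\max\{0,\log_2\min(q,m^*/m)\}$. The last estimate also holds for approximate division by $q$, if $t\ge q^2$ and $m$ exceeds a constant times $q\sqrt N$. The proof shows in passing that a body tiling $\mathbb R^N$ by integer translations has surface area at least $(2\pi-o(1))\sqrt N$.

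## 1 Introduction

Secure numerical computation represents real numbers as scaled-up integers and shares them modulo some $m$. Scale factors accumulate and must be divided out. Each party would like to divide its own share, but neither knows whether the two shares wrap around the modulus.

Ryger, Kardes, and Wright [RKW08] met this problem while repairing the logarithm protocol of Lindell and Pinkas [LP02], and they gave two remedies. One decides the wrap-around by a secure computation, and so consumes oblivious transfers (OTs). The other uses *headroom*, the gap between the size of the secrets and the size of the modulus. If a share is drawn away from the ends of its range, the wrap-around is known in advance. They observed that an induction like that of the surprise-quiz paradox rules out perfect secrecy for this remedy. They suggested that a distribution tapering slowly to zero should nevertheless be adequate in practice.

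The same choice now faces every designer of two-party fixed-point arithmetic. Conversion by statistical masking goes back at least to [ACS02]. The local truncation of SecureML [MZ17] fails with probability of order $t/m$ on a secret of magnitude $t$. With very little headroom, a modulus can be enlarged exactly at the price of one short string OT per value; see [RRG+21]. The survey [HSC25] compares many such methods by the headroom they require. But how much headroom is *necessary* if OT is to be avoided, when any amount of interaction is allowed? And if some of that headroom is missing, how many OTs replace it?

We answer both questions for a batch of $N$ values with total error $\delta$. Asymptotically, the necessary and sufficient modulus is
$$m^*=\frac{t\sqrt{2\pi N}}{\delta},$$
including the constant. A tapered mask attains it, so no interactive protocol without OT improves on the suggestion of [RKW08]. Below the threshold, and up to an additive constant per value, *each missing bit of headroom costs one OT per value*, until the cost reaches that of the exact protocol. For fixed $q$ and fixed $m/m^*$ we find the limiting cost exactly. The lower bounds also apply to arbitrary correlated randomness, measured as in Section 2.

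Several ingredients have precedents. The growth $\sqrt N$, in place of the $N$ given by a union bound, is the phenomenon behind Raz's strategy for the repeated odd-cycle game [Raz08]. The sine-squared taper appears in the "spherical cubes" of [KORW08] and in [AK09], and the link between that game and isoperimetry is from [FKO07]. We do not claim these ideas. General lower bounds for OT reductions are developed in [DM99, WW10, PP14, TW15], and our decoupling step resembles the method of [TW15]. We know of no earlier lower bound for share conversion that tracks headroom. Such a bound has to be delicate: the cost can fall from linear to zero when an arbitrarily small $\delta$ is doubled.

The main new tool is a sharp high-dimensional inequality, Proposition 5.1. Statistical secrecy controls the gradient of a certain density only in $L^1$, whereas the quantity that adds over coordinates is an $L^2$ norm. We pass from one to the other by heat flow, in the tradition of [Led94], with asymptotically no loss in the constant. The matching protocol is also new. It compresses the wrap-around information for a whole block of values into a single 1-out-of-2 transfer.

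Section 2 defines the problem and states the results. Section 3 gives the protocols. Sections 4 and 5 prove the lower bound. Section 6 treats approximate division. Section 7 shows that, when headroom is logarithmic, even computational secrecy requires key agreement.

## 2 The lifting problem

We write $\log$ for the base-2 logarithm, $\log^+$ for its positive part, and $d$ for statistical distance. Unmarked vector norms are Euclidean.

Let $N,t\ge1$, $m\ge4t$, and $q\ge2$ be integers. Alice holds $u\in\mathbb Z_m^N$ and Bob holds $v\in\mathbb Z_m^N$. They are promised that $v-u\equiv\gamma\pmod m$ for an integer vector $\gamma\in[-t,t]^N$. In the *lifting problem* they must output $a,b\in\mathbb Z_{qm}^N$, respectively, with
$$b-a\equiv\gamma\pmod{qm}.$$

Protocols are finite, with no other restriction on computation, communication, or rounds. A protocol has *error* $\delta$ if there are distributions on views, $\mathrm{Sim}_A(u)$ and $\mathrm{Sim}_B(v)$, with the following property. For every promised input, the execution can be coupled with a sample from each so that, with probability at least $1-\delta$, the outputs are correct and each party's view equals its sample.

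The least such $\delta$ lies between the maximum and the sum of the correctness error and the two privacy errors. Adding a public random vector to both outputs makes them fresh shares. Thus this is the usual semi-honest definition, up to a constant factor in $\delta$. Our sharp constants refer to the convention just stated.

Let $\mathrm{OT}(\delta)$ be the least worst-case number of 1-out-of-2 bit OTs in a lifting protocol with error $\delta$. A transfer of $j$-bit strings counts as $j$ bit OTs.

For lower bounds we allow more. A protocol has *cost* $k$ if it uses only messages, private coins, and an input-independent pair of samples whose law satisfies
$$P(r_A,r_B)\le2^kP_1(r_A)P_2(r_B)\tag{2.1}$$
for some distributions $P_1,P_2$. A random bit OT satisfies (2.1) with $k=1$. It implements one OT, in either direction, with perfect security [Bea95, WW06]. So a protocol with $k$ OTs gives one of cost $k$ with the same error.

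The answer involves the following function. Call $\psi:\mathbb R/q\mathbb Z\to\mathbb R$ a *profile* if it is Lipschitz and $\int\psi^2=1$. If $X$ has density $\psi^2$, define the energy and entropy
$$\mathcal E(\psi)=\frac1{\pi^2}\int(\psi')^2,\qquad \mathcal H(\psi)=H(X\mid X\bmod1).$$
The latter is a discrete entropy, at most $\log q$. Put
$$R_q(y)=\inf\Big\{\sum_jp_j\mathcal H(\psi_j):\ \sum_jp_j\mathcal E(\psi_j)\le y\Big\},\tag{2.2}$$
where the infimum is over finite families of profiles with probability weights $p_j$. This function is convex and nonincreasing on $[0,\infty)$, and hence continuous on $(0,\infty)$. Finally, write
$$\mu=m/m^*,\qquad m^*=t\sqrt{2\pi N}/\delta .$$

**Theorem 2.1.** *For every $\varepsilon\in(0,1]$ there are $N_0$ and $\delta_0>0$ such that, for $N\ge N_0$, $0<\delta\le\delta_0$, and all $t,m,q$, every lifting protocol with error $\delta$ has cost at least*
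$$N\big(R_q((1+\varepsilon)\mu^2)-\varepsilon\big).$$

**Theorem 2.2.**

*(a) Fix $\varepsilon\in(0,1)$, and let $N$ be large and $\delta$ small in terms of $\varepsilon$. If $\mu\ge1+\varepsilon$, then $\mathrm{OT}(\delta)=0$. If $\mu\le1-\varepsilon$, then $\mathrm{OT}(\delta)\ge\frac12(\varepsilon/8)^4N$.*

*(b) Fix $q$. If $N\to\infty$, $\delta\to0$, and $\mu\to\mu_0\in(0,\infty)$, then $\mathrm{OT}(\delta)/N\to R_q(\mu_0^2)$.*

*(c) There are absolute constants $C,\delta_1>0$ such that, for all $N,t,m,q$ and $0<\delta\le\delta_1$,*
$$\big|\mathrm{OT}(\delta)/N-\log^+\min(q,1/\mu)\big|\le C.$$

In (b), $\delta$ may tend to zero at any rate. We first record the shape of $R_q$.

**Lemma 2.3.** *We have $R_q(y)=0$ for $y\ge1$. Moreover,*
$$R_q(y)\ge\Big(\frac{1-y}8\Big)^4\quad(0\le y\le1),\qquad R_q(y)\ge-\log\Big(\frac1q+\pi\sqrt y\Big)\quad(y\ge0).$$

*Proof.* The profile equal to $\sqrt2\sin\pi x$ on $[0,1]$ and zero elsewhere has energy 1 and entropy 0. For the lower bounds we may take $\psi\ge0$.

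Suppose $\mathcal E(\psi)\le1$. For $x\in\mathbb R/\mathbb Z$, let $\psi_1(x)\ge\psi_2(x)$ be the two largest values of $\psi$ on the $q$ points above $x$. Put $p=1-\|\psi_1\|_2^2$. The entropy of a distribution is at least one minus its largest probability, so $p\le\mathcal H(\psi)$. Also $\|\psi_2\|_2^2\le p$ and $\|\psi_2'\|_2\le\|\psi'\|_2\le\pi$. Hence $c=\max\psi_2$ satisfies
$$c^2\le p+2\pi\sqrt p\le9\sqrt p.$$

The function $\varphi=(\psi-c)_+$ is positive at no more than one point above each $x$. The components of $\{\varphi>0\}$ are therefore arcs of length at most 1. Wirtinger's inequality gives
$$\|\psi'\|_2\ge\|\varphi'\|_2\ge\pi\|\varphi\|_2\ge\pi(\sqrt{1-p}-c)\ge\pi(1-4p^{1/4}).$$
Thus $\mathcal E\ge1-8\mathcal H^{1/4}$, which holds trivially when $\mathcal E>1$. Jensen's inequality gives the first bound.

For the second, $\max\psi^2\le1/q+\frac12\int|(\psi^2)'|\le1/q+\pi\sqrt{\mathcal E}$. In terms of differential entropy,
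$$\mathcal H=h(X)-h(X\bmod1)\ge h(X)\ge-\log\max\psi^2.$$
Apply Jensen's inequality again. ∎

We will twice use a standard form of the central limit theorem. For independent centered variables $\xi_i$,
$$\mathbb E\Big|\sum\xi_i\Big|=\sqrt{\frac2\pi}\Big(\sum\mathbb E\xi_i^2\Big)^{1/2}+O\Big(\Big(\sum\mathbb E|\xi_i|^3\Big)^{1/3}\Big),\tag{2.3}$$
with an absolute implied constant. This follows by Lindeberg replacement applied to $\sqrt{x^2+\alpha^2}$, with $\alpha^3=\sum\mathbb E|\xi_i|^3$.

## 3 Three protocols

All three protocols begin alike. Alice draws her output $a$ at random and sends $a-u\bmod m$. Bob adds $v$ and obtains $a+\gamma\bmod m$. It remains for him to recover $b=a+\gamma$ modulo $qm$.

Alice receives nothing, so her view is perfectly simulatable. Bob's view will be a function of $v$ and $a+\gamma$, apart from a rare event in the third protocol. His simulator uses a fresh copy of $a$ in place of $a+\gamma$. We bound the resulting error by
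$$d(X,X+z)\le\tfrac12\,\mathbb E\,|\langle z,\nabla\ln g(X)\rangle|,\tag{3.1}$$
valid when $X$ has a continuously differentiable density $g$. To see this, integrate the derivative of $g$ along the shift.

**The exact protocol.** This is a form of the standard method. Alice draws $a$ uniformly from $\mathbb Z_{qm}^N$. Split each of the $q$ consecutive blocks of $m$ residues into a lower and an upper half, of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. Since $m\ge4t$, the interval $a_i+[-t,t]$ meets at most one lower half and at most one upper half. Alice offers their block numbers in an OT. Bob selects according to the half containing his residue. The protocol has error zero and uses $N\lceil\log q\rceil$ bit OTs.

**The tapered protocol.** Put $w=m-2t$. Alice draws independent $X_i\in[t,m-t)$ with density $(2/w)\sin^2(\pi(x-t)/w)$ and sets $a_i=\lfloor X_i\rfloor$. Then $0\le a_i+\gamma_i<m$, so Bob recovers $a+\gamma$ as an integer vector. No OT is used, and the result serves for every $q$.

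The logarithmic derivatives $\xi_i$ of these densities are independent and symmetric, with variance $4\pi^2/w^2$. Rounding cannot increase statistical distance, so (3.1) bounds the error by
$$\frac{\pi t\sqrt N}{m-2t}.\tag{3.2}$$
By convexity and symmetry, $\mathbb E|\sum\gamma_i\xi_i|$ is largest when every $\gamma_i=t$. The ordinary central limit theorem, with uniform integrability, then improves the bound to
$$(1+o(1))\frac{t\sqrt{2\pi N}}{m-2t}\qquad(N\to\infty).\tag{3.3}$$

**The compressed protocol.** This one achieves the exact rate.

**Proposition 3.1.** *Under the hypotheses of Theorem 2.2(b), $\limsup\mathrm{OT}(\delta)/N\le R_q(\mu_0^2)$.*

*Proof.* Write $R=R_q(\mu_0^2)$ and fix $\varepsilon>0$.

*Step 1. A mask for one block.* By continuity of $R_q$, some mixture in (2.2) has mean energy less than $\mu_0^2$ and mean entropy less than $R+\varepsilon$. We may assume that its weights are rational and its profiles smooth and positive: take absolute values, add a small constant, mollify, and normalize. Choose $y$ strictly between the mean energy and $\mu_0^2$.

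For a large, suitably divisible $n$, let $f$ be a product density on $(\mathbb R/q\mathbb Z)^n$ with $p_jn$ factors equal to $\psi_j^2$. Define
$$\ell(x)=\log\frac{\sum_{x'\equiv x\ (\mathrm{mod}\ 1)}f(x')}{f(x)}.$$
This is a sum of $n$ one-variable functions with bounded values and derivatives. By the law of large numbers, $\ell\le n(R+2\varepsilon)$ with probability tending to 1.

Let $\chi\in[0,1]$ be a fixed smooth function of $\ell/n$, equal to 1 below $R+2\varepsilon$ and to 0 above $R+3\varepsilon$. Put $g=\chi^4f/Z$, where $Z=\int\chi^4f\to1$. For $z\in[-1,1]^n$ we have $\partial_z\chi=O(1)$, uniformly in $n$. The triangle inequality in $L^2$ therefore gives, for large $n$,
$$\mathbb E_g(\partial_z\ln g)^2=4\int(\partial_z\sqrt g)^2\le4\pi^2ny.\tag{3.4}$$
Fix such an $n$. The fourth power ensures that $\nabla\ln g$ has a finite third moment under $g$.

*Step 2. Short labels.* Divide $\mathbb R/\mathbb Z$ into $2\kappa$ equal half-open arcs, and thereby $(\mathbb R/\mathbb Z)^n$ into cells. The *parity* of a cell is the parity of the sum of its arc indices. Each cell has $q^n$ lifts to $(\mathbb R/q\mathbb Z)^n$. Call a lift *live* if it is within $\ell_\infty$-distance $1/(2\kappa)$ of the support of $g$.

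Fix $\kappa$ so large that $\ell\le n(R+4\varepsilon)$ throughout every live lift. The values $2^{-\ell}$ sum to 1 over the lifts of a point. So each cell has at most $2^{n(R+4\varepsilon)}$ live lifts. Give them distinct labels of $\lceil n(R+4\varepsilon)\rceil$ bits.

*Step 3. The transfer.* Pad the input with zeros and split it into blocks of length $n$. For each block, Alice draws $X\sim g$ and sets $a=\lfloor mX\rfloor$. After her message, Bob knows the cell containing $(a+\gamma)/m\bmod1$. He needs the label of the correct lift.

Note that $t/m=\Theta(\delta/\sqrt N)\to0$. Eventually every lifted cell meeting the cube $a/m+[-t/m,t/m]^n$ is live. Call the block *bad* if this cube crosses cell walls in two or more coordinates. Otherwise it meets either one lifted cell or two of opposite parity. Alice offers their labels in one string OT, indexed by parity. She fills any unused position, and both positions of a bad block, with zeros. Bob selects by the parity of his cell. If no block is bad, he recovers $a+\gamma$, and his view is a function of $v$ and $a+\gamma$.

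*Step 4. The error.* Since $g$ is bounded and $n,\kappa$ are fixed, a block is bad with probability $O(t^2/m^2)$. Some block is bad with probability $O(Nt^2/m^2)=O(\delta^2)$. By (3.1), (3.4), and (2.3), uniformly in $\gamma$, the full mask satisfies
$$d(a,a+\gamma)\le\frac t{2m}\Big(\sqrt{\frac2\pi}\,2\pi\sqrt{Ny}+o(\sqrt N)\Big)=\Big(\frac{\sqrt y}{\mu_0}+o(1)\Big)\delta.$$
The total error is eventually below $\delta$. The number of bit OTs per value is at most $R+4\varepsilon+1/n+o(1)$. We may take $n\ge1/\varepsilon$, and $\varepsilon$ was arbitrary. ∎

## 4 From a protocol to a density

Secrecy forces the distribution of Alice's output to be almost invariant under small shifts. Low cost forces that output into a short list once the transcript and her input are given. We now make both statements precise.

Let $\mathcal T$ be a finite set and $G=(\mathbb R/q\mu\mathbb Z)^N$. We consider probability densities $f$ on $\mathcal T\times G$. Shifts, derivatives, and convolutions act on $G$, while integrals include the sum over $\mathcal T$. Write $f^z$ for the translate by $z$. Write $f_s$ for the density after adding independent Gaussian noise of covariance $sI$.

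A *fiber* consists of the $q^N$ points with a given element of $\mathcal T$ and a given residue modulo $\mu$. A set is *$k$-thin* if it has at most $2^k$ points in each fiber.

If $(T,X)\sim f$ and $Y=X+\sqrt s\,W$ with $W$ standard Gaussian, then $\nabla\ln f_s(T,Y)=-\mathbb E[W\mid T,Y]/\sqrt s$. Consequently
$$\mathbb E_{f_s}\|\nabla\ln f_s\|^2\le N/s,\qquad \mathbb E_{f_s}\|\nabla\ln f_s\|_3^3\le2N/s^{3/2}.\tag{4.1}$$

**Lemma 4.1.** *Consider lifting protocols of cost $k_0$ and error $\delta$, with $N\to\infty$, $\delta\to0$, and all other parameters varying arbitrarily. Put $k=k_0+\log N$. There are densities $f$ such that:*

*(i) for each fixed $\eta>0$ and $z$ uniform on $[-\eta/\sqrt N,\eta/\sqrt N]^N$, we have $\mathbb E_z\,d(f,f^z)\le3\eta+o(1)$;*

*(ii) uniformly for $s$ in compact subsets of $(0,\infty)$, we have $\int\|\nabla f_s\|\le(2\pi+o(1))\sqrt N$;*

*(iii) some $k$-thin set has $f$-mass $1-o(1)$.*

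*Proof.* Have Alice subtract $(a-u)\bmod m$ from her output, and Bob subtract $(b-v)\bmod m$ from his, using representatives in $[0,m)$. In a correct execution these vectors are equal. So we may assume that $a\equiv u$ and $b\equiv v\pmod m$ always.

Let $(T,A)$ be the transcript and output in $\mathrm{Sim}_A(u)$ for uniform $u$. Define $(T',B)$ likewise for Bob. For an integer vector $\gamma\in[-t,t]^N$, the coupling on input $(u,u+\gamma)$ shows that $(T,A+\gamma)$ is within $\delta$ of $(T',B)$. Comparing two choices of $\gamma$, we see that any integer shift in $[-2t,2t]^N$ changes the law of $(T,A)$ by at most $2\delta$.

Let $V$ be independent and uniform on $[0,1)^N$, and let $f$ be the density of $(T,(A+V)/m^*)$. For real $z\in[-2t,2t]^N$, the fractional part of $V+z$ is uniform. Conditioned on it, the integer part is a fixed vector in $[-2t,2t]^N$. After rescaling, this gives
$$d(f,f^z)\le2\delta\quad\text{whenever}\quad\|z\|_\infty\le\beta:=\frac{2t}{m^*}=\frac{2\delta}{\sqrt{2\pi N}}.\tag{4.2}$$
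Chaining shifts, as in the surprise-quiz induction, yields $d(f,f^z)\le\sqrt{2\pi N}\,\|z\|_\infty+2\delta$ for every $z$. This proves (i).

Convolution preserves (4.2). For $\sigma\in\{\pm1\}^N$, differentiating the Gaussian kernel gives $\int|\partial_\sigma^2f_s|\le2N/s$. Taylor's formula for the shift $\beta\sigma$ now gives
$$\int|\partial_\sigma f_s|\le\frac{4\delta}\beta+\frac{\beta N}s\le\Big(2\sqrt{2\pi}+\frac\delta s\Big)\sqrt N.$$
Average over uniform $\sigma$ and apply (2.3) at each point. By (4.1),
$$\sqrt{\frac2\pi}\int\|\nabla f_s\|\le\Big(2\sqrt{2\pi}+\frac\delta s\Big)\sqrt N+O\Big(\frac{N^{1/3}}{\sqrt s}\Big).$$
This proves (ii).

For (iii), let $P_u$ be the law of the execution on input $(u,u)$. Let $Q_u$ be its law when the correlated samples are replaced by independent samples from $P_1$ and $P_2$, with the programs extended arbitrarily where undefined. Then $P_u\le2^{k_0}Q_u$. Under $Q_u$, the two views are independent given the transcript, by the rectangle property of protocols.

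Call $(\tau,x)$ *heavy* if $Q_u(b=x\mid\text{transcript }\tau)\ge2^{-k}$, where $u=x\bmod m$. For each $\tau$ and $u$ there are at most $2^k$ heavy pairs, and we declare none heavy if $\tau$ has $Q_u$-probability zero. By conditional independence, the event that $a=b$ and $(\tau,a)$ is not heavy has $Q_u$-probability at most $2^{-k}$. Its $P_u$-probability is therefore at most $1/N$.

It follows that $(T,A)$ is heavy with probability at least $1-\delta-1/N$. The points $(\tau,(x+y)/m^*)$, with $(\tau,x)$ heavy and $y\in[0,1)^N$, form the required thin set. ∎

## 5 The limits of imperfect secrecy

**Proposition 5.1.** *Let $N\to\infty$, with $\mathcal T,q,\mu,k,f$ depending arbitrarily on $N$. Suppose (i)–(iii) of Lemma 4.1 hold. Then for every $\varepsilon\in(0,1]$ and all large $N$,*
$$k\ge N\big(R_q((1+\varepsilon)\mu^2)-\varepsilon\big).$$

*Proof.* For a density $F$, let $J(F)=4\int\|\nabla\sqrt F\|^2$ be its Fisher information. We use the standard heat-flow identities on a flat torus [BGL14]:
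$$\frac{d}{ds}\Big(-\int F_s\ln F_s\Big)=\tfrac12J(F_s),\qquad \frac d{ds}J(F_s)=-\mathbb E_{F_s}\|\nabla^2\ln F_s\|_{\rm HS}^2.\tag{5.1}$$
Here $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. Convexity of $J$ also gives $J(F_s)\le J(F)$.

Let $\bar F$ be the sum of $F$ over the fiber, and put $\ell_F=\log(\bar F/F)$. Thus $2^{-\ell_F}$ is the conditional probability of a point given its fiber. It follows that $\{\ell_F\le j\}$ is $j$-thin. Conversely,
$$\Pr_F\big[\mathcal B\cap\{\ell_F>j+\log N\}\big]\le1/N\quad\text{for every $j$-thin set }\mathcal B.\tag{5.2}$$

*Step 1. Thinness survives smoothing.* We claim that for every $\alpha>0$ there is an $s_0>0$ with the following property: for large $N$ and all $s\in(0,s_0]$, some $(k+\alpha N)$-thin set has $f_s$-mass at least $1-\alpha$.

Fix a small $\eta>0$, and put $r=\eta/\sqrt N$ and $h=\sqrt f$. Since $\langle h,h^z\rangle\ge1-d(f,f^z)$, condition (i) gives $\mathbb E_z\langle h,h^z\rangle\ge1-4\eta$ for large $N$. Expand $h$ in the characters $e^{i\langle\omega,x\rangle}$ of $G$. Averaging over $z$ multiplies each coefficient by $\prod_j\frac{\sin r\omega_j}{r\omega_j}$. The inequality $|\sin x/x|\le(1+x^2/3)^{-1/2}$ bounds this multiplier by $1/2$ when $\|\omega\|>3/r$. So those frequencies carry at most $8\eta$ of the squared norm of $h$.

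Delete those frequencies and normalize, obtaining a real function $\tilde h$. Put $F=\tilde h^2$. Then
$$d(F,f)\le\sqrt{1-\langle h,\tilde h\rangle^2}\le3\sqrt\eta,\qquad J(F)\le36N/\eta^2.$$

Draw $(T,X)\sim F$ and let $Y=X+\sqrt s\,W$. Suppressing $T$ in the notation,
$$\ell_{F_s}(Y)=\ell_F(X)+\log\frac{F(X)}{F_s(Y)}+\log\frac{\bar F_s(Y)}{\bar F(X)}.\tag{5.3}$$
We bound the three terms.

- By (iii) and (5.2), the first is at most $k+\log N$, except with probability $3\sqrt\eta+o(1)$.
- Put $\Lambda=\ln(F(X)/F_s(Y))$. By (5.1), $\mathbb E\Lambda\le18Ns/\eta^2$. The heat kernel integrates to 1 in either variable, so $\mathbb Ee^{-\Lambda}\le1$. Hence $\mathbb E\Lambda_+\le18Ns/\eta^2+1$. By Markov's inequality, $\Lambda\le\alpha N/4$ except with probability $72s/(\alpha\eta^2)+o(1)$.
- Summing over fibers commutes with heat flow. The same calculation on the quotient torus gives $\mathbb E[\bar F_s(Y)/\bar F(X)]\le1$. So the third term is at most $\log N$, except with probability $1/N$.

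For large $N$, these bounds add up to at most $k+\alpha N$. Since $d(F_s,f_s)\le3\sqrt\eta$, the thin set $\{\ell_{F_s}\le k+\alpha N\}$ has $f_s$-mass at least
$$1-6\sqrt\eta-\frac{72s}{\alpha\eta^2}-o(1).$$
Choosing first $\eta$ and then $s_0$ small enough proves the claim.

*Step 2. Choosing the amount of smoothing.* Take $\alpha=\varepsilon/20$ and the corresponding $s_0$. By (4.1), $J(f_{s_0/2})\le2N/s_0$. Integrating the second identity of (5.1), we find an $s\in[s_0/2,s_0]$ for which $g=f_s$ satisfies
$$\mathbb E_g\|\nabla^2\ln g\|_{\rm HS}^2\le4N/s_0^2.\tag{5.4}$$
Discard elements of $\mathcal T$ of probability zero, so that $g$ is smooth and positive. Write $S=\nabla\ln g$.

Condition (ii) says that $\mathbb E_g\|S\|\le(2\pi+o(1))\sqrt N$. By Markov's inequality, for large $N$,
$$\Pr_g\big[\|S\|^2\le4\pi^2(1+\varepsilon/2)N\big]\ge1-(1+\varepsilon/2)^{-1/2}-o(1)\ge\varepsilon/8.$$
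Step 1 and (5.2) give $\Pr_g[\ell_g\le k+\varepsilon N/2]\ge1-\varepsilon/16$. Both events therefore hold with probability at least $\varepsilon/16$.

*Step 3. Restricting to these events.* Let $\chi=\chi_1\chi_2$, where:

- $\chi_1$ is a function of $\|S\|^2/(4\pi^2N)$ that falls linearly from 1 to 0 on $[1+\varepsilon/2,\,1+3\varepsilon/4]$;
- $\chi_2$ is a function of $(\ell_g-k)/N$ that falls linearly from 1 to 0 on $[\varepsilon/2,\varepsilon]$.

Both are constant on either side of these intervals. By Step 2, $Z:=\mathbb E_g\chi^2\ge\varepsilon/16$.

We have $\nabla\|S\|^2=2(\nabla^2\ln g)S$, and $\|S\|=O(\sqrt N)$ wherever $\chi_1$ varies. Thus, almost everywhere,
$$\|\nabla\chi\|=O_\varepsilon\Big(\frac{\|\nabla^2\ln g\|_{\rm HS}}{\sqrt N}+\frac{\|\nabla\ell_g\|}N\Big).$$
The vector $\nabla\ln\bar g$ is the conditional expectation of $S$ given the fiber, so $\mathbb E_g\|\nabla\ell_g\|^2=O(N/s_0)$ by (4.1). Together with (5.4), this gives $\mathbb E_g\|\nabla\chi\|^2=O_\varepsilon(1)$.

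Put $\Psi=\chi\sqrt{g/Z}$. This is a Lipschitz function with $\int\Psi^2=1$ and $\nabla\Psi=(\frac12\chi S+\nabla\chi)\sqrt{g/Z}$. For large $N$,
$$\Big(\int\|\nabla\Psi\|^2\Big)^{1/2}\le\pi\sqrt{(1+3\varepsilon/4)N}+O_\varepsilon(1)\le\pi\sqrt{(1+\varepsilon)N}.\tag{5.5}$$
Moreover, $\{\Psi\ne0\}$ is $(k+\varepsilon N)$-thin.

*Step 4. Reduction to one dimension.* Now let $(T,X)$ have density $\Psi^2$, and write $\bar X=X\bmod\mu$. Let $X_{-i}$ denote all coordinates but the $i$th. Thinness and the chain rule give
$$k+\varepsilon N\ge H(X\mid\bar X,T)=\sum_iH(X_i\mid\bar X,X_{<i},T)\ge\sum_iH(X_i\mid\bar X_i,X_{-i},T).$$

Choose $i$ uniformly, and let $\psi$ be the square root of the conditional density of $X_i/\mu$ given $(X_{-i},T)$. This is a random profile. The last display says that $\mathbb E\mathcal H(\psi)\le k/N+\varepsilon$. By (5.5),
$$\mathbb E\mathcal E(\psi)=\frac{\mu^2}{\pi^2N}\int\|\nabla\Psi\|^2\le(1+\varepsilon)\mu^2.$$
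Finally, $\mathcal H(\psi)\ge R_q(\mathcal E(\psi))$, and $R_q$ is convex and nonincreasing. Jensen's inequality completes the proof. ∎

*Proof of Theorem 2.1.* If the theorem failed for some $\varepsilon$, there would be counterexamples with $N\to\infty$ and $\delta\to0$. Apply Lemma 4.1, and then Proposition 5.1 with $\varepsilon/2$. Since $\log N\le\varepsilon N/2$ eventually, we obtain a contradiction. ∎

*Proof of Theorem 2.2.* In (a), the upper bound is (3.3). For the lower bound, apply Theorem 2.1 with $\varepsilon'=\frac12(\varepsilon/8)^4$. Then $(1+\varepsilon')\mu^2\le1-\varepsilon$, and Lemma 2.3 gives the claim.

Part (b) follows from Theorem 2.1, continuity of $R_q$, and Proposition 3.1.

For the upper bound in (c), one option is the exact protocol. The other is to lift exactly to modulus $2^jm$, with $j=\lceil\log^+(\sqrt{2\pi}/\mu)\rceil$, and then run the tapered protocol. Since $2^jm-2t\ge2^{j-1}m$, (3.2) bounds the error by $\delta$. The cheaper option uses at most $\log^+\min(q,1/\mu)+3$ bit OTs per value.

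For the lower bound in (c), take $N_0,\delta_0$ from Theorem 2.1 with $\varepsilon=1$, and put $\delta_1=\delta_0/N_0$. Running $N_0$ independent copies of a protocol multiplies its batch size, error bound, and cost by $N_0$. It therefore multiplies $\mu$ by $\sqrt{N_0}$. Theorem 2.1 and Lemma 2.3 give
$$\mathrm{OT}(\delta)/N\ge-\log\big(1/q+\pi\sqrt{2N_0}\,\mu\big)-1\ge\log\min(q,1/\mu)-C.$$
The cost is also nonnegative. ∎

The same two results give $\mathrm{OT}(\delta)\ge N(\log q-o(1))$ whenever $N\to\infty$, $\delta\to0$, and $q\mu\to0$. So when headroom is scarce and $q$ is a power of two, the exact protocol is asymptotically optimal, including its leading constant.

Proposition 5.1 also has a purely geometric consequence. There are bodies that tile $\mathbb R^N$ by integer translations and have surface area $O(\sqrt N)$ [KORW08]. The best lower bound previously known to us is the area of a ball of unit volume, which is asymptotic to $\sqrt{2\pi eN}\approx4.13\sqrt N$.

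**Corollary 5.2.** *If the integer translates of a measurable set $K$ tile $\mathbb R^N$, then $K$ has perimeter at least $(2\pi-o(1))\sqrt N$.*

*Proof.* Suppose the perimeter is at most $2\pi\mu\sqrt N$ for a fixed $\mu\in(0,1)$ and infinitely many $N$. Take $q=2$, and let $f$ be the projection to $G$ of the uniform density on $\mu K$. Condition (iii) holds with $k=0$. The gradient of $f$ is a measure of total variation at most $2\pi\sqrt N$, which gives (ii).

For $z$ as in (i) and any unit vector $\nu$, we have $\mathbb E|\langle z,\nu\rangle|\le\eta/\sqrt{3N}$. Hence $\mathbb E\,d(f,f^z)\le\pi\eta/\sqrt3$, which gives (i). Proposition 5.1 now forces $R_2(\mu^2)=0$, contrary to Lemma 2.3. ∎

## 6 Approximate division of shared values

In *approximate division by $q$*, the inputs are as before. The outputs $a,b\in\mathbb Z_m^N$ must satisfy $b-a\equiv y\pmod m$ for an integer vector $y$ with $\|y-\gamma/q\|_\infty\le1$.

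Error is defined as in Section 2. In particular, the direction of rounding may depend on the parties' views, as it does in local truncation. Our lower bounds then apply to stricter definitions too, while our upper bounds are for this one. Let $\mathrm{DIV}(\delta)$ be the least number of bit OTs needed.

**Proposition 6.1.** *If $t\ge q$, then*
$$\mathrm{OT}\big(\delta+2\pi q\sqrt N/m\big)\le\mathrm{DIV}(\delta)\le\mathrm{OT}(\delta).$$

*Proof.* After lifting, each party can divide its share by $q$ and round down. This gives the right-hand inequality.

For the left-hand one, run a division protocol. When it succeeds, $qa-u$ and $qb-v$ are shares modulo $m$ of $e=qy-\gamma$, and $\|e\|_\infty\le q$. Run the tapered protocol on these shares, with $q$ in place of $t$. Alice obtains an integer vector $r$, and Bob obtains $r+e$. They output $qa-r$ and $qb-(r+e)$ modulo $qm$. The difference is $qy-e=\gamma$.

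No further OT is used. Conditioned on any successful outcome of the coupling for the first stage, (3.2) couples the second stage with fresh simulated masks, except with probability $\pi q\sqrt N/(m-2q)\le2\pi q\sqrt N/m$. The errors add. ∎

**Corollary 6.2.** *There are absolute constants $C',\delta_2>0$ such that, if $0<\delta\le\delta_2$, $t\ge q^2$, and $m\ge C'q\sqrt N$, then*
$$\big|\mathrm{DIV}(\delta)/N-\log^+\min(q,1/\mu)\big|\le C'.$$
*Under the hypotheses of Theorem 2.2(b), if also $t\to\infty$, then $\mathrm{DIV}(\delta)/N\to R_q(\mu_0^2)$.*

*Proof.* Increasing $\delta$ as in Proposition 6.1 replaces $\mu$ by $\mu'=\mu+\sqrt{2\pi}\,q/t$. Under the first set of hypotheses, the new error is at most $\delta_1$ and $1/\mu'\ge\frac14\min(q,1/\mu)$. Under the second, $\mu'\to\mu_0$ and the new error is $(1+o(1))\delta$. Apply Theorem 2.2. ∎

The condition $t\ge q^2$ is the usual one after a fixed-point multiplication. A product of two numbers at scale $q$ has scale $q^2$, so the condition says only that the number 1 is in range.

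## 7 Alternative: computational secrecy

The preceding counts are information-theoretic, and computational assumptions can reduce the number of OTs. With small headroom, however, those assumptions must imply key agreement.

Let $\lambda$ be a security parameter, with $m,t,q$ computable in polynomial time. If $m/t$ is superpolynomial, the tapered protocol has negligible error on polynomially many values. For polynomial $m/t$ we have the following.

**Theorem 7.1.** *Suppose $m/t$ is polynomially bounded. Suppose a polynomial-time protocol with no setup lifts one value with negligible correctness error, and each party's view can be simulated from its input, indistinguishably to polynomial-size circuits. Then key agreement exists.*

*Proof.* Put $r=\lceil m/t\rceil$ and $u_i=\min(it,m)$ for $0\le i\le r$. Alice announces a uniform $i\in\{0,\dots,r-1\}$, and the parties run the protocol on $(u_i,u_i)$. Their outputs agree except with negligible probability. We claim that, for large $\lambda$, no polynomial-size circuit predicts this output from $i$ and the transcript $T$ with probability at least $1-1/(4r)$.

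Suppose a circuit $D$ does so for infinitely many $\lambda$. Let $\varepsilon_i$ be its error given $i$, so that $\sum_{i<r}\varepsilon_i\le1/4$. Read the indices of $D$ and $\varepsilon_i$ modulo $r$. On input $(u_i,u_{i+1})$, Alice's view is indistinguishable from her view on $(u_i,u_i)$. Bob's is indistinguishable from his view on $(u_{i+1},u_{i+1})$. By correctness,
$$D(i+1,T)-D(i,T)\equiv u_{i+1}-u_i\pmod{qm},\tag{7.1}$$
except with probability $\varepsilon_i+\varepsilon_{i+1}$ plus a negligible term.

This event can be tested from $T$ alone. A chain of at most $2r$ hybrids, each changing one input, shows that $T$ is indistinguishable from the transcript on $(0,0)$. For that transcript, all $r$ congruences (7.1) therefore hold together with probability at least $1/2-o(1)$. Their sum is $0\equiv m\pmod{qm}$, a contradiction.

Now repeat the experiment $r\lambda$ times. The parties still agree except with negligible probability. By the direct product theorem [GNW11], polynomial-size circuits predict the tuple of outputs with only negligible probability. By the Goldreich–Levin theorem [GL89], its inner product with a public random string is a secret key bit. ∎

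All our results concern two semi-honest parties. We have not determined the rate for malicious parties, or the cost of approximate division outside the range of Corollary 6.2.
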